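# Stationarity and Complexity of TREGO with Expected Improvement

Claude

*Autonomous unpublished manuscript*

**Abstract.** TREGO adds trust-region steps to Efficient Global Optimization. Its convergence theorem states that the Clarke derivative is nonnegative along the limit directions of these steps. This does not imply stationarity, and it gives no rate. We remove both limitations for the expected improvement acquisition with Matérn models, without adding any step to the algorithm. With a suitable variance estimate, all accumulation points are Clarke stationary for Lipschitz objectives. For objectives in the native space of a Matérn kernel of smoothness $\nu>2$, TREGO converges linearly to a unique nondegenerate interior global minimizer. For the same class, our main result is that $n+1$ failed local steps in dimension $n$ certify approximate stationarity, also under convex constraints. Under an explicit condition on the parameters, an $\varepsilon$-stationary point is then reached in $O(\varepsilon^{-2})$ evaluations. For a fixed prior and a suitable tuning, the bound is $O(n\log n\,\varepsilon^{-2})$.

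## 1 Introduction

Bayesian optimization (BO) chooses where to evaluate an expensive function by means of a Gaussian process (GP) model. Its best known instance, Efficient Global Optimization (EGO) [15], evaluates at a maximizer of the expected improvement (EI). The problem considered here is
$$\min_{x\in\Omega} f(x),$$
where $\Omega\subset\mathbb R^n$ is compact with nonempty interior, $f$ is observed without noise, and $f_*:=\inf_\Omega f$ is finite.

The worst-case rates known for EGO have exponents that deteriorate with $n$ [5]. Local derivative-free optimization (DFO) methods only seek stationary points, but they reach accuracy $\varepsilon$ in $O(\varepsilon^{-2})$ evaluations in every dimension [6, 20]. To do so, they control the geometry of their sample points.

Diouane, Picheny, Le Riche and Scotto Di Perrotolo [10] combined the two approaches in TREGO, which maximizes EI in a trust region whenever the global steps fail. Their main result [10, Theorem 4.3] concerns a limit $x^*$ of local-phase iterates near which $f$ is Lipschitz. It states that $f^\circ(x^*;d)\ge0$ for the hypertangent directions $d$ that are *refining*, that is, limits of normalized local steps. Stationarity requires this inequality for all tangent directions. Direct-search methods obtain it by prescribing a dense set of directions [2, 11]. In TREGO the directions are chosen by EI, and the analysis in [10] gives no control over them.

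In this paper we prove that EI supplies the required geometry by itself.

- **All directions.** With the variance estimate of Bull [5], every accumulation point near which $f$ is Lipschitz is a local minimizer, hence Clarke stationary (Theorem 4.1).
- **Finite time for Lipschitz objectives.** Take kernel smoothness $1<\nu<2$, enough local steps, and iterates away from the boundary. Within $O(\delta^{-2})$ iterations, an approximate form of the inequality holds in all directions at a scale below $\delta$. For objectives with a Lipschitz gradient, the complexity is $O(\varepsilon^{-2})$ (Theorem 4.2).
- **Linear convergence.** For $\nu>2$ and $f$ in the native space, TREGO converges linearly to a unique nondegenerate interior global minimizer. The expansion and contraction factors are arbitrary (Theorem 4.3).
- **Complexity.** For $\nu>2$, $f$ in the native space and $\Omega$ convex, the complexity is $O(\varepsilon^{-2})$ whenever $\gamma\beta^{\lfloor n/L\rfloor}\ge1$. Here $\gamma$ and $\beta$ are the expansion and contraction factors, and $L$ is the number of local steps per iteration. A suitable tuning gives $O(n\log n\,\varepsilon^{-2})$ (Theorem 4.4).

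The first statement follows from a short argument on the global phase. The other three concern the local phase and are the main contribution. Unlike the theorem of [10], all four are specific to EI. Some restriction of this kind is necessary, since an acquisition that only proposes uphill points never moves the iterate.

Section 2 describes the models. Section 3 recalls the algorithm and discusses earlier work. Section 4 contains the analysis, and Section 5 lists its limitations. We write $|\cdot|$ for the Euclidean norm and $\mathbb B(x,r)$ for closed balls. The positive constants $c$ and $C$ may change from line to line.

## 2 The Efficient Global Optimization Setting

Let $\kappa_\theta$ be the Matérn correlation function with smoothness $\nu>1$ and length-scales $\theta$ in a compact set $\Theta\subset(0,\infty)^n$. After $t$ evaluations, the sampled points form a set $\mathcal D_t$, with value vector $Y_t$ and best value $b_t$.

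The model has covariance $a_t^2\kappa_{\theta_t}$, where $\theta_t\in\Theta$ is chosen in any way, for instance by maximum likelihood. Its constant trend $\mu_t$ is zero or the generalized least-squares estimate. With the correlation matrix $\mathbf K_t$ and correlation vector $\mathbf k_t(x)$, the posterior mean and variance are
$$m_t(x)=\mu_t+\mathbf k_t(x)^\top\mathbf K_t^{-1}(Y_t-\mu_t\mathbf 1),\qquad s_t(x)^2=a_t^2\big(1-\mathbf k_t(x)^\top\mathbf K_t^{-1}\mathbf k_t(x)\big).$$
Put $R_t^2=(Y_t-\mu_t\mathbf 1)^\top\mathbf K_t^{-1}(Y_t-\mu_t\mathbf 1)$. We consider two rules for the scale.

- **(S1)** $a_t^2=1+R_t^2$. This is the estimate of [5], with a floor added.
- **(S2)** $a_t$ stays in a compact subset of $(0,\infty)$. This covers fixed priors and likelihood maximization over such a range.

The expected improvement is
$$\mathrm{EI}_t(x)=J\big(b_t-m_t(x),s_t(x)\big),\qquad J(u,s)=\mathbb E\,(u+sZ)_+,\quad Z\sim\mathcal N(0,1).$$
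The function $J$ is continuous, positively homogeneous and nondecreasing in each argument. It is positive for $s>0$, and $u_+\le J(u,s)\le u_++s$.

Fix $\theta^\circ\in\Theta$, and let $(\mathcal H,\|\cdot\|)$ be the reproducing kernel Hilbert space, or native space, of $\kappa_{\theta^\circ}$ on $\mathbb R^n$. We write $f\in\mathcal H$ when $f$ is the restriction of an element of $\mathcal H$, which we also call $f$. Define
$$\varphi(x)=\kappa_{\theta^\circ}(\cdot-x),\qquad V_t=\operatorname{span}\varphi(\mathcal D_t),\qquad P_t(x)=\operatorname{dist}(\varphi(x),V_t).$$
Equivalently, $P_t(x)$ is the largest value $g(x)$ over all $g$ with $\|g\|\le1$ that vanish on $\mathcal D_t$. The following facts are standard.

**Lemma 2.1.** *There are constants $M,\omega,c>0$, depending only on $n,\nu,\Theta$, with the following properties.*

1. *The map $\varphi$ is $C^1$ and $\|D\varphi\|\le M$. If $\nu<2$, then $D\varphi$ is $(\nu-1)$-Hölder. If $\nu>2$, then $\varphi$ is $C^2$, $\|D^2\varphi(x)[u,u]\|\le M|u|^2$, and $D^2\varphi$ is $\alpha$-Hölder for some $\alpha>0$. The constant $M$ depends only on $\nu$ and the smallest length-scale.*
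2. *$c\min\{1,\operatorname{dist}(x,\mathcal D_t)\}^\nu\le P_t(x)\le M\operatorname{dist}(x,\mathcal D_t)$.*
3. *$a_tP_t/\omega\le s_t\le\omega a_tP_t$ and $\|m_t-\mu_t\|\le\omega R_t$.*
4. *If $f\in\mathcal H$, then $R_t$ is bounded and $|f-m_t|\le BP_t$ on $\Omega$, with $B$ independent of $t$. For zero trend and $\Theta=\{\theta^\circ\}$, one may take $\omega=1$ and $B=\|f\|$.*

**Proof.** The spectral density of $\kappa_\theta$ is comparable to $(1+|\xi|^2)^{-\nu-n/2}$, uniformly on $\Theta$. The native norms $\|\cdot\|_\theta$ are therefore within a factor $\omega$ of $\|\cdot\|$, and are equivalent to the Sobolev norm of order $\nu+n/2$. Since $\|m_t-\mu_t\|_{\theta_t}=R_t$, this gives item 3.

For item 1, identify $\varphi(x)$ with $e^{i\xi\cdot x}$ in $L^2$ of the spectral measure, differentiate, and use $|e^{i\xi\cdot x}-e^{i\xi\cdot y}|\le\min\{2,|\xi||x-y|\}$. The norms of directional derivatives involve only the restriction of the kernel to a line, which gives the claim on $M$.

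The upper bound in item 2 follows from item 1. For the lower bound, a smooth bump of height one and radius $r\le1$ has norm at most $Cr^{-\nu}$.

For item 4, let $\mathbb 1\in\mathcal H$ equal one on $\Omega$, and let $\Pi$ be the interpolation projector for $\theta_t$. The least-squares trend is $\langle\Pi f,\Pi\mathbb 1\rangle_{\theta_t}/\|\Pi\mathbb 1\|_{\theta_t}^2$. It is bounded because $\|\Pi\mathbb 1\|_{\theta_t}\ge1$. Hence $\Pi(f-\mu_t\mathbb 1)$ and $(\mathrm{Id}-\Pi)(f-\mu_t\mathbb 1)$ have bounded norms. The first function is $m_t-\mu_t$. The second vanishes on $\mathcal D_t$ and equals $f-m_t$ on $\Omega$. ∎

## 3 The Trust-Region Framework

### 3.1 The TREGO algorithm

We study Algorithm 1 of [10] with its default forcing function $\rho(\sigma)=\sigma^2$ and its default $d_{\max}=1$. We assume $0<d_{\min}\le1/3$; the default is $10^{-6}$. The other parameters are integers $G\ge0$ and $L\ge1$, and reals $0<\beta<1<\gamma$ and $\sigma_0>0$. The first iterate $x_0$ belongs to an arbitrary finite initial design. Iteration $k$ is as follows.

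1. **Global phase.** Evaluate $f$ at $G$ successive maximizers of EI over $\Omega$.
2. **Local phase.** If the best value still exceeds $f(x_k)-\sigma_k^2$, evaluate $f$ at $L$ successive maximizers of EI over
$$\Omega_k=\{x\in\Omega:\ d_{\min}\sigma_k\le|x-x_k|\le\sigma_k\}.$$
Skip this phase if $\Omega_k$ is empty.
3. **Update.** If the best value is at most $f(x_k)-\sigma_k^2$, the iteration is *successful*: $x_{k+1}$ is a best point and $\sigma_{k+1}=\gamma\sigma_k$. Otherwise $x_{k+1}=x_k$ and $\sigma_{k+1}=\beta\sigma_k$.

The model uses all the data and is updated after each evaluation. Ties are broken arbitrarily. We will repeatedly use the fact that, if iteration $k$ is unsuccessful,
$$f(y)>f(x_k)-\sigma_k^2\quad\text{for every } y \text{ evaluated up to the end of iteration } k.\tag{1}$$

### 3.2 Related work

**Expected improvement.** Vazquez and Bect [19] proved that EGO samples densely for objectives in the native space, and Yarotsky [23] gave counterexamples for analytic kernels. For $\nu>1$, Bull [5] obtained the error rate $O(t^{-1/n})$ and showed that the minimax rate on native-space balls is $t^{-\nu/n}$. He also showed that the unrestricted likelihood estimate of the scale can prevent convergence. Nearly exponential rates at a nondegenerate optimum are known for a GP branch-and-bound method [8].

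**Local BO.** TuRBO [12] is the most common trust-region variant. Recent analyses of related methods use density of the samples [7], or treat a fixed family of regions with noisy data [16]. The closest complexity results are those of Wu et al. [22] and von Rohr et al. [21] for the GIBO algorithm, which needs $O(n\varepsilon^{-2})$ exact evaluations on native-space objectives. GIBO designs its samples to estimate a gradient, and then takes a gradient step using a known Lipschitz constant. Our bound is larger by a factor $\log n$, but it holds for a global method that needs no such constant. We know of no earlier $O(\varepsilon^{-2})$ bound, valid in every dimension, for a method whose steps all maximize EI.

**Derivative-free optimization.** Nonsmooth direct search relies on dense directions [2, 11] or on an added revealing step [1]. Model-based methods rely on explicit management of the sample geometry [6, 13, 14], which cannot be dropped in general [18]. Our conversion of radius bounds into iteration counts follows Vicente [20].

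**Greedy approximation.** Lemma 4.5 combines two known arguments on greedy algorithms, from [3, 4] and from [9]. Such arguments were applied to kernel interpolation in [17]. EI is not a greedy rule for the variance, since it neglects uncertain points whose predicted value is high. The new step, Lemma 4.6, shows that failed EI steps become weakly greedy after a rescaling.

## 4 Convergence Analysis

We begin with a counting lemma, whose last assertion is also in [10]. For $0<s\le\sigma_0$, set
$$T(s)=\Big(1+\frac{\log\gamma}{\log(1/\beta)}\Big)\frac{f(x_0)-f_*}{s^2}+\frac{\log(\sigma_0/s)}{\log(1/\beta)}.$$

**Lemma 4.1.** *If $\sigma_j\ge s$ for all $j\le k$, then $k\le T(s)$. Moreover, $\sigma_k\to0$.*

**Proof.** Suppose that $S$ of the first $k$ iterations succeed and $U$ fail. Then $Ss^2\le f(x_0)-f_*$ and $\sigma_0\gamma^S\beta^U\ge s$, which gives the bound.

If there are finitely many successes, $\sigma_k$ eventually decays geometrically. Otherwise the successful radii are square summable, and each later radius is at most $\gamma$ times the last successful one. ∎

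In particular, infinitely many iterations are unsuccessful. By (1), the monotone sequences $f(x_k)$ and $b_t$ have the same limit.

### 4.1 Stationarity of all accumulation points

A vector $d$ is *hypertangent* to $\Omega$ at $x^*$ if $y+sw\in\Omega$ for all $y\in\Omega$ near $x^*$, all $w$ near $d$ and all small $s>0$. For such $d$, the Clarke–Jahn derivative is
$$f^\circ(x^*;d)=\limsup_{\Omega\ni y\to x^*,\ s\downarrow0}\frac{f(y+sd)-f(y)}{s}.$$
Suppose that hypertangent vectors exist and that $f$ is Lipschitz near $x^*$. Then their closure is the Clarke tangent cone, to which $f^\circ(x^*;\cdot)$ extends by continuity [2]. The point $x^*$ is *Clarke stationary* if this extension is nonnegative.

**Lemma 4.2.** *Under (S1) with $G\ge1$, the evaluated points are dense in $\Omega$.*

**Proof.** By Lemma 2.1, $m_t$ is $Ca_t$-Lipschitz, and its minimum over $\mathcal D_t$ is $b_t$. Hence
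$$\mathrm{EI}_t(y)\le(b_t-m_t(y))_++s_t(y)\le Ca_t\operatorname{dist}(y,\mathcal D_t).$$
Suppose that some $z\in\Omega$ stays at distance at least $r\in(0,1]$ from every $\mathcal D_t$. Then $m_t(z)-b_t\le Ca_t$ and $s_t(z)\ge ca_tr^\nu$, so $\mathrm{EI}_t(z)\ge a_tJ(-C,cr^\nu)$. The factor $a_t$ cancels between the two bounds. Every global step is therefore at a fixed positive distance from all earlier points, which contradicts compactness. ∎

**Theorem 4.1.** *Assume (S1) and $G\ge1$. Let $x^*$ be any accumulation point of $(x_k)$ near which $f$ is Lipschitz. Then $f(x^*)\le f(y)$ at every continuity point $y\in\Omega$ of $f$, so $x^*$ is a local minimizer. In particular, $f^\circ(x^*;d)\ge0$ for every hypertangent $d$, and $x^*$ is Clarke stationary if such vectors exist.*

**Proof.** We have $f(x^*)=\lim f(x_k)=\lim b_t$. This is the infimum of $f$ over the evaluated points, which are dense, and the first claim follows. For the second, take $y=x^*$ in the definition of $f^\circ$. ∎

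The same proof applies to any forcing function and any $0<d_{\min}<d_{\max}$.

### 4.2 Finite-time bounds for Lipschitz objectives

The next lemma shows that a failed local phase covers all directions. It makes no regularity assumption on $f$ and allows $G=0$.

**Lemma 4.3.** *Assume (S1) and $1<\nu<2$. For each $h\in(0,1)$ there is $L_0(h)$, depending only on $h,n,\nu,\Theta$, with the following property. Suppose that $L\ge L_0(h)$, that iteration $k$ is unsuccessful, that $\sigma_k\le1$ and that $\mathbb B(x_k,\sigma_k)\subset\Omega$. Then every $z$ with $|z-x_k|=\sigma_k$ is within $h\sigma_k$ of a point evaluated by the end of iteration $k$.*

**Proof.** Write $x=x_k$ and $\sigma=\sigma_k$, and suppose that the conclusion fails for some $z$. Consider any local step of this iteration and drop its index $t$. Set
$$Q=\frac{\sigma|\nabla m(x)|}{a}+\sigma\max_{|u|=1}\operatorname{dist}(D\varphi(x)u,V)+\sigma^\nu .$$
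The map $D\varphi$ is $(\nu-1)$-Hölder and $\|m-\mu\|\le\omega a$. Hence $m/a$ and $P$ are $(CQ/\sigma)$-Lipschitz on $\mathbb B(x,2\sigma)$. For $y\in\Omega_k$, the nearest data point lies in this ball, because $x\in\mathcal D$. Therefore
$$\mathrm{EI}(y)\le CaQ\operatorname{dist}(y,\mathcal D)/\sigma .\tag{2}$$

We now bound $\max_{\Omega_k}\mathrm{EI}$ from below. By (1), $b\ge m(x)-\sigma^2\ge m(x)-a\sigma^\nu$. Thus $b-m\ge-CaQ$ on $\Omega_k$. For unit vectors $u$, Taylor's formula and $\varphi(x)\in V$ give
$$|m(x+\sigma u)-m(x)-\sigma\nabla m(x)^\top u|\le C_1a\sigma^\nu,$$
$$P(x+\sigma u)\ge\sigma\operatorname{dist}(D\varphi(x)u,V)-C_1\sigma^\nu .$$

Suppose first that $Q\ge6(C_1+1)\sigma^\nu$. Then one of the first two terms of $Q$ is at least $Q/3$. If it is the first, some $u$ satisfies $b-m(x+\sigma u)\ge aQ/6$. If it is the second, some $u$ satisfies $P(x+\sigma u)\ge Q/6$. In both cases $\mathrm{EI}(x+\sigma u)\ge caQ$.

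If instead $Q<6(C_1+1)\sigma^\nu$, then $P(z)\ge c(h\sigma)^\nu\ge ch^\nu Q$, and so $\mathrm{EI}(z)\ge aQ\,J(-C,ch^\nu)$.

Comparing with (2), there is $\zeta>0$, depending only on $h,n,\nu,\Theta$, such that each local point is at distance at least $\zeta\sigma$ from all earlier points. A volume comparison gives $L\le(1+2/\zeta)^n$. Any larger integer serves as $L_0(h)$. ∎

**Theorem 4.2.** *Assume (S1) and $1<\nu<2$. Suppose that, for some $0<r_0\le\min\{1,\sigma_0\}$, we have $\mathbb B(x,2r_0)\subset\Omega$ whenever $f(x)\le f(x_0)$.*

1. *Let $f$ be $\ell$-Lipschitz on $\Omega$, $L\ge L_0(h)$ and $0<\delta\le r_0$. Then some $k\le T(\beta\delta)=O(\delta^{-2})$ satisfies $\sigma_k\le\delta$ and*
$$\frac{f(x_k+\sigma_kd)-f(x_k)}{\sigma_k}\ge-\ell h-\delta\qquad\text{for all unit vectors } d.$$
2. *Let $\nabla f$ be $\ell_1$-Lipschitz and $L\ge L_0(1/2)$. Then $|\nabla f(x_k)|\le\varepsilon$ for some $k=O(\varepsilon^{-2})$.*

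**Proof.** Let $k$ be the first unsuccessful iteration with $\sigma_k\le\delta$. All radii up to index $k$ are at least $\beta\delta$, so $k\le T(\beta\delta)$.

By Lemma 4.3, an evaluated point $y$ lies within $h\sigma_k$ of $x_k+\sigma_kd$. Item 1 follows from (1) and the Lipschitz bound.

For item 2, suppose that $g=\nabla f(x_k)\ne0$, and take $h=1/2$ and $d=-g/|g|$. Then
$$-\sigma_k^2<f(y)-f(x_k)\le-\tfrac12\sigma_k|g|+\tfrac98\ell_1\sigma_k^2 .$$
Hence $|g|\le(2+3\ell_1)\delta$. It remains to choose $\delta=\min\{r_0,\varepsilon/(2+3\ell_1)\}$. ∎

### 4.3 Linear convergence

The number $L_0(h)$ is very large. For smooth objectives, few local steps are needed. From now on we assume:

**(H)** $\nu>2$, $f\in\mathcal H$, and the scale follows (S1) or (S2).

This includes the smoothness $\nu=5/2$ used in [10]. By Lemma 2.1, there are constants $B$ and $0<a_-\le a_+$ such that
$$|f-m_t|\le BP_t,\qquad a_-P_t\le s_t\le a_+P_t\qquad\text{on }\Omega,\text{ for all } t.\tag{3}$$
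Let $u_t(y)=b_t-f(y)$ denote the true improvement. Parts (a) and (b) below are variants of inequalities in [5]. Part (c) compares two points at which an improvement may be very unlikely.

**Lemma 4.4.** *There is $K\ge1$, depending only on $B,a_-,a_+$, such that the following hold for all $t,t'$ and all $y,y'\in\Omega$.*

*(a) $\mathrm{EI}_t(y)\le u_t(y)_++KP_t(y)$.*

*(b) If $u_t(y)\ge0$, then $\mathrm{EI}_t(y)\ge(u_t(y)+P_t(y))/K$.*

*(c) Let $A\ge0$, $\pi=P_t(y)>0$ and $K\pi\le\pi'\le P_{t'}(y')$. If $u_t(y)\le-A+\pi$ and $u_{t'}(y')\ge-A-\pi'$, then*
$$\mathrm{EI}_t(y)/\pi\le K\,\mathrm{EI}_{t'}(y')/\pi' .$$

**Proof.** By (3),
$$J(u-BP,a_-P)\le\mathrm{EI}\le J(u+BP,a_+P).$$
The upper bound gives (a). The lower bound is homogeneous in $(u,P)$, and it is continuous and positive on the segment $\{u+P=1,\ u,P\ge0\}$. This gives (b).

For (c), let $r=A/\pi$ and $K\ge K_0:=2a_+/a_-$. By homogeneity and monotonicity,
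$$\mathrm{EI}_t(y)/\pi\le J(-r+1+B,a_+),\qquad \mathrm{EI}_{t'}(y')/\pi'\ge J(-r/K_0-1-B,a_-).$$
The ratio of the two right-hand sides is continuous in $r\ge0$. For large $r$ we have $(-r+1+B)/a_+\le(-r/K_0-1-B)/a_-$, and the ratio is then at most $a_+/a_-$. It is therefore bounded, and we take $K$ above its supremum. ∎

We will use two expressions for the volume spanned by $\xi_1,\dots,\xi_N\in\mathcal H$. It is the product of the distances from each vector to the span of its predecessors. It is also the product of the singular values of the map $\mathbb R^N\ni\lambda\mapsto\sum_j\lambda_j\xi_j$.

**Theorem 4.3.** *Assume (H) and $G\ge1$, with any $L\ge1$ and $0<\beta<1<\gamma$. Suppose that $f$ has a unique global minimizer $x^*$, that it is interior to $\Omega$, and that $\nabla^2f(x^*)$ is positive definite. Then, for every run, there are $C,c>0$ such that $f(x_k)-f_*\le Ce^{-ck}$ for all $k$.*

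**Proof.** *Convergence.* Let $y$ be the point chosen by a global step at time $t$. Lemma 4.4 gives
$$(b_t-f_*)/K\le\mathrm{EI}_t(x^*)\le\mathrm{EI}_t(y)\le b_t-b_{t+1}+KM\operatorname{dist}(y,\mathcal D_t).$$
The right-hand side tends to zero, since $b_t$ converges and $\Omega$ is compact. Hence $f(x_k)\to f_*$ and $x_k\to x^*$.

We may assume that $f(x_k)>f_*$ for all $k$. Say that iteration $k$ belongs to *stage* $j$, and set $r_k=2^{-j}$, if $4^{-j-1}<f(x_k)-f_*\le4^{-j}$. We discard finitely many iterations whenever necessary. Then
$$|x_k-x^*|\le Cr_k,\qquad|\nabla f(x_k)|\ge cr_k,\qquad\mathbb B(x_k,\sigma_k)\subset\Omega .$$

*Failures with a small radius.* Let iteration $k$ be unsuccessful, and let $y_k$ be its first local point, chosen at time $t$. Compare $y_k$ with the point $x_k-\sigma_k\nabla f(x_k)/|\nabla f(x_k)|$. By (1) and Lemma 4.4(a,b),
$$\sigma_k^2+KP_t(y_k)\ge(cr_k\sigma_k-C\sigma_k^2)/K .$$
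Hence there are $c_1,c_2>0$ such that $\sigma_k\le c_1r_k$ implies $P_t(y_k)\ge c_2r_k\sigma_k$. Call an unsuccessful iteration with $\sigma_k\le c_1r_k$ a *small failure*.

Consider $N$ small failures in one stage, with $r_k=r$, and the vectors
$$\psi_k=\frac{\varphi(y_k)-\varphi(x_k)}{\sigma_k}=\int_0^1D\varphi\big(x_k+s(y_k-x_k)\big)\frac{y_k-x_k}{\sigma_k}\,ds .$$
Each has norm at most $M$. Each is at distance at least $c_2r$ from the span of the earlier ones, because those vectors and $\varphi(x_k)$ belong to $V_t$.

Expanding $D\varphi$ at $x^*$ shows that each $\psi_k$ is within $Cr^{1+\alpha}$ of the span of the first and second partial derivatives of $\varphi$ at $x^*$. This span has dimension at most $n'=n(n+3)/2$. For $N>n'$, the two volume formulas give
$$(c_2r)^N\le(\sqrt N M)^{n'}\big(\sqrt N\,Cr^{1+\alpha}\big)^{N-n'} .$$
Fix $N$ with $(1+\alpha)(N-n')>N$. The inequality is then false for small $r$. So every sufficiently late stage has fewer than $N$ small failures.

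*Counting.* Let $\Psi_k=\max\{0,\log(\beta c_1r_k/\sigma_k)\}$. Since $r_k$ is nonincreasing, $\Psi_k$ can increase only at a small failure, and then by at most $\log(1/\beta)$. It decreases by at least $\log\gamma$ at each success with $\sigma_k\le\beta c_1r_k/\gamma$.

Up to any iteration $k$ of stage $j$, there are therefore $O(j)$ such successes, and $\Psi_k=O(j)$. Every other success in a stage reduces $f$ by at least $(\beta c_1r/\gamma)^2$, so there are $O(1)$ of them per stage. The total number of successes before iteration $k$ is thus $S=O(j)$.

Finally, if $U$ is the number of failures,
$$\sigma_0\gamma^S\beta^U=\sigma_k\ge\beta c_12^{-j}e^{-\Psi_k},$$
so $U=O(j)$. Hence $k\le Cj$, and $f(x_k)-f_*\le4^{-k/C}$. ∎

Each iteration costs at most $G+L$ evaluations, so the rate is also linear in the number of evaluations.

### 4.4 Worst-case complexity

We now drop all assumptions on the minimizers, and we assume that $\Omega$ is convex. The usual criticality measure is
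$$\chi(x)=\max\{\nabla f(x)^\top(x-y):\ y\in\Omega,\ |y-x|\le1\}.$$
It vanishes exactly at the stationary points. For an integer $q\ge0$, let $N_q=n+1+2nq$.

**Lemma 4.5** (after [3, 4, 9]). *Let $N=N_q$, $\Lambda\ge1$ and $\eta>0$. Let $V_1\subset\dots\subset V_N$ be finite-dimensional subspaces of $\mathcal H$, and let $\xi_1,\dots,\xi_N\in\mathcal H$ satisfy $\xi_j\in V_{j+1}$ for $j<N$. Suppose that:*

- *the numbers $e_j=\operatorname{dist}(\xi_j,V_j)$ are positive and nonincreasing;*
- *$\operatorname{dist}(\xi_j,V_i)\le\Lambda e_i$ for $i\le j$;*
- *every $\xi_j$ is within $\eta$ of one subspace $W$ of dimension at most $n$.*

*Then $e_N\le2\Lambda(1+\Lambda)^{(n+1)/2^q}\eta$.*

**Proof.** The projections of $\xi_1,\dots,\xi_{n+1}$ on $W$ are linearly dependent. So there are $\lambda_1,\dots,\lambda_{n+1}$ with $\sum|\lambda_j|=1$ and $\|\sum\lambda_j\xi_j\|\le\eta$. Projecting on $V_i^\perp$ gives
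$$|\lambda_i|e_i\le\eta+\Lambda e_i\sum_{j>i}|\lambda_j| .$$
The tails $\tau_i=\sum_{j\ge i}|\lambda_j|$ thus satisfy $\tau_i\le\eta/e_{n+1}+(1+\Lambda)\tau_{i+1}$. Since $\tau_1=1$ and $\tau_{n+2}=0$,
$$e_{n+1}\le(1+\Lambda)^{n+1}\eta.\tag{4}$$

Next, for $i+2n\le N$, project $\xi_i,\dots,\xi_{i+2n-1}$ on $V_i^\perp$. The projected vectors span a volume of at least $e_i\cdots e_{i+2n-1}\ge e_{i+2n}^{2n}$. Their squared singular values sum to at most $2n\Lambda^2e_i^2$. The $n$ smallest of these sum to at most $2n\eta^2$, because each vector is within $\eta$ of the projection of $W$.

Applying the arithmetic–geometric mean inequality to the $n$ largest and to the $n$ smallest gives $e_{i+2n}^{4n}\le(2\Lambda^2e_i^2)^n(2\eta^2)^n$. That is,
$$\frac{e_{i+2n}}{2\Lambda\eta}\le\Big(\frac{e_i}{2\Lambda\eta}\Big)^{1/2}.$$
Apply this $q$ times, starting from (4). ∎

The next lemma plays the role that a positive spanning set plays in direct search. For $q=0$ it uses $n+1$ local steps, which is the size of a smallest such set. With $K$ from Lemma 4.4, define
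$$\Lambda=8K^2,\qquad \Gamma_q=(1+M)(1+\|f\|)\,\Lambda^2(1+\Lambda)^{(n+1)/2^q}.$$

**Lemma 4.6.** *Assume (H), with $\Omega$ convex. If iterations $k,\dots,k+p$ are unsuccessful and $(p+1)L\ge N_q$, then $\chi(x_k)\le\Gamma_q\beta^{-p}\sigma_k$.*

**Proof.** Write $x=x_k$, $\sigma=\sigma_k$ and $F=f(x)$, and set
$$I=\beta^p\sigma\chi(x),\qquad\delta=(1+M)(1+\|f\|)\sigma^2 .$$
We must show that $I\le\Lambda^2(1+\Lambda)^{(n+1)/2^q}\delta$, so we may assume $I\ge4K^2\delta$.

On $\mathbb B(x,\sigma)$, the first-order Taylor remainders of $\varphi$ and $f$ at $x$ are at most $\delta$. For $y,y'$ in this ball, the second difference $\varphi(y)+\varphi(y')-2\varphi(\frac{y+y'}2)$ has norm at most $\delta$, and the same holds for $f$.

Let $\bar y$ attain the maximum in $\chi(x)$. If $|\bar y-x|\le\sigma$, then $\chi(x)\le M\|f\|\sigma$ and we are done. Otherwise $d=(\bar y-x)/|\bar y-x|$ satisfies $\nabla f(x)^\top d\le-\chi(x)$, and $x+rd\in\Omega$ for $0\le r\le\sigma$. In particular, none of the $p+1$ trust regions is empty.

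Let $y_1,\dots,y_N$ be the first $N=N_q$ local points of these iterations. Until the end of the proof, the subscript $i$ on $V$, $P$, $b$, $u$ and $\mathrm{EI}$ refers to the moment when $y_i$ is chosen. Let $r_i\in[\beta^p\sigma,\sigma]$ be the radius at that moment, and set
$$E_i=\mathrm{EI}_i(y_i),\qquad\pi_i=P_i(y_i),\qquad w_i=x+r_id .$$
By (1), $F-\delta\le b_i\le F$ and $f(y_i)\ge F-\delta$.

*Step 1: lower bounds on $E_i$ and $\pi_i$.* The point $w_i$ lies in the trust region of step $i$, and $u_i(w_i)\ge I-2\delta\ge I/2$. Lemma 4.4(b) gives
$$E_i\ge\frac{I}{2K}\ge2K\delta,\qquad P_i(w_i)\le KE_i .\tag{5}$$
Lemma 4.4(a) gives $E_i\le\delta+K\pi_i$. With (5), this yields
$$E_i\le2K\pi_i,\qquad\delta\le\pi_i .\tag{6}$$

*Step 2: comparison of two steps.* We claim that, for $l<j$,
$$S:=P_l(y_j)\le\Lambda\pi_j\max\{1,E_l/E_j\}.\tag{7}$$
We first choose a test point $v$ in the trust region of step $l$. If $y_j$ belongs to that region, take $v=y_j$. Otherwise $|y_j-x|<d_{\min}r_l$, and we take $v=(y_j+w_l)/2\in\Omega$. Since $d_{\min}\le1/3$, this point satisfies $r_l/3\le|v-x|\le r_l$, so it belongs to the region.

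Let $A=(f(y_j)-F)_+$. The second-difference bounds, (5) and $f(w_l)\le F$ show that, in both cases,
$$S\le2P_l(v)+P_l(w_l)+\delta\le2P_l(v)+2KE_l,\qquad f(v)\le F+A+\delta .$$

Suppose that (7) fails, and put $\pi'=S/4$. From $S>8K^2\pi_jE_l/E_j$ and (6) we get $S>4KE_l$, so $P_l(v)\ge\pi'$. From $S>8K^2\pi_j$ we get $\pi'\ge2K\pi_j\ge2\delta$. Moreover,
$$u_j(y_j)\le-A+\delta\le-A+\pi_j,\qquad u_l(v)\ge-A-2\delta\ge-A-\pi' .$$
Lemma 4.4(c) therefore applies. Since $\mathrm{EI}_l(v)\le E_l$, it gives $E_j/\pi_j\le4KE_l/S$. This contradicts the failure of (7).

*Step 3: rescaling.* Define
$$e_j=\min_{l\le j}E_l,\qquad\xi_j=\frac{e_j}{\pi_j}\big(\varphi(y_j)-\varphi(x)\big).$$
Since $\varphi(x)\in V_1$, we have $\operatorname{dist}(\xi_j,V_j)=e_j$, and $\xi_j\in V_{j+1}$ for $j<N$. Given $i<j$, choose $l\le i$ with $E_l=e_i$. Using $V_l\subset V_i$, (7) and $e_j\le\min\{e_i,E_j\}$, we obtain
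$$\operatorname{dist}(\xi_j,V_i)\le\frac{e_j}{\pi_j}P_l(y_j)\le\Lambda\max\Big\{e_j,\frac{e_ie_j}{E_j}\Big\}\le\Lambda e_i .$$
By (6), $e_j/\pi_j\le2K$. Hence $\xi_j$ is within $\eta=2K\delta$ of the range of $D\varphi(x)$, which has dimension at most $n$. Lemma 4.5 and (5) now give
$$\frac I{2K}\le e_N\le4K\Lambda(1+\Lambda)^{(n+1)/2^q}\delta .$$
Since $8K^2=\Lambda$, this is the required bound. ∎

We can now state the main result.

**Theorem 4.4.** *Assume (H), with $\Omega$ convex and $G\ge0$. Let $q\ge0$ be an integer, set $p=\lceil N_q/L\rceil-1$, and suppose that $\gamma\beta^p\ge1$. Then, for every $\varepsilon>0$ and every initial design, TREGO produces an iterate with $\chi(x_k)\le\varepsilon$ for some*
$$k\le1+T(\beta\bar\sigma/\gamma),\qquad\bar\sigma=\min\Big\{\sigma_0,\frac{\varepsilon}{\gamma\Gamma_q}\Big\}.$$
*For $\varepsilon\le1$, this gives the following bounds on the number of evaluations after the initial design.*

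1. *If $\gamma\beta^{\lfloor n/L\rfloor}\ge1$, then $O(\varepsilon^{-2})$ evaluations suffice.*
2. *Let the prior be fixed with zero trend, and let $q=\lceil\log_2(n+1)\rceil$. With $G=L=1$, $\gamma=2$ and $\beta=2^{-1/N_q}$, at most*
$$C\,n\log(n+1)\,\varepsilon^{-2}$$
*evaluations suffice. The constant $C$ depends only on $\|f\|$, $\nu$, the smallest length-scale, the prior variance and $\sigma_0$.*

**Proof.** Suppose that $\chi(x_j)>\varepsilon$ for all $j\le k$. Call an index $i$ *fresh* if $i=0$ or if iteration $i-1$ is successful. We prove by induction on $j\le k$ that $\sigma_j\ge\beta^{p+1}\bar\sigma$, and that $\sigma_j\ge\beta\bar\sigma$ when $j$ is fresh. Both bounds hold for $j=0$.

If $j\ge1$ is fresh, then $\sigma_j=\gamma\sigma_{j-1}\ge\gamma\beta^{p+1}\bar\sigma\ge\beta\bar\sigma$.

Otherwise, let $i<j$ be the last fresh index. If $j-i\le p$, then $\sigma_j\ge\beta^p\sigma_i\ge\beta^{p+1}\bar\sigma$. If $j-i>p$, then iterations $j-p-1,\dots,j-1$ are unsuccessful. Lemma 4.6 and $\beta^{-p}\le\gamma$ give $\varepsilon<\gamma\Gamma_q\sigma_{j-p-1}$, and again $\sigma_j\ge\beta^{p+1}\bar\sigma$.

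This completes the induction. Since $\beta^{p+1}\ge\beta/\gamma$, Lemma 4.1 yields $k\le T(\beta\bar\sigma/\gamma)$.

Item 1 is the case $q=0$, for which $p=\lfloor n/L\rfloor$.

In item 2 we have $p=N_q-1$, so $\gamma\beta^p\ge1$. Also $\Gamma_q\le(1+M)(1+\|f\|)\Lambda^2(1+\Lambda)$. By Lemma 2.1, this bound depends only on the listed quantities. Since $f(x_0)-f_*\le2\|f\|$ and $\beta/\gamma\ge1/4$,
$$T(\beta\bar\sigma/\gamma)\le(1+N_q)\frac{32\|f\|}{\bar\sigma^2}+N_q\log_2\frac{4\sigma_0}{\bar\sigma}.$$
Each iteration costs at most two evaluations, and $N_q=O(n\log(n+1))$. ∎

The condition in item 1 holds for all $\beta$ and $\gamma$ when $L\ge n+1$. For the choice $\gamma=1/\beta$ made in [10], it reads $2L\ge n+1$. This is consistent with the experiments of [10], where additional local steps helped more in higher dimension.

## 5 Conclusions and perspectives

With EI and a Matérn model, TREGO needs no assumption on its search directions. Under (S1), its accumulation points are Clarke stationary for Lipschitz objectives. For smooth objectives, its local phase yields linear convergence to a nondegenerate minimizer and a complexity exponent that does not depend on the dimension.

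The analysis has several limits. It assumes exact interpolation and exact maximization of EI. It excludes the unrestricted likelihood estimate of the scale, which may tend to zero. The constants are large: $L_0(h)$ and $\Gamma_0$ grow at least exponentially with $n$, and $K$ grows exponentially with $(B/a_-)^2$. We do not claim that the exponent $2$ is optimal over the native space.

Two questions remain open. The first is whether the condition $\gamma\beta^{\lfloor n/L\rfloor}\ge1$ can be removed from Theorem 4.4. The second is whether Theorem 4.2 has an analogue for $\nu\ge2$ or at the boundary of $\Omega$.
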